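# Granger causality for a subsampled process with delay: a short derivation by projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well a causal connection can be detected in a recording depends on the sampling interval. Barnett and Seth (2017) quantified this by solving exactly for the Granger causalities of a subsampled continuous-time process with one delayed connection. Their derivation factorises a matrix spectrum and leads to a quartic equation. We obtain the same solution, for the same parameters, from one orthogonal projection. Once the target has been regressed on the sampled source, a scalar ARMA(1,1) process remains, and its prediction error is fixed by its power at just two frequencies. The argument also proves the minimum-phase property that Barnett and Seth conjectured.

## 1 Introduction

Neural signals evolve in continuous time and propagate with delays, but they are recorded at discrete instants. Granger causality (GC; Granger, 1969; Geweke, 1982) calculated from a recording therefore reflects both the underlying coupling and the sampling interval.

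Barnett and Seth (2017), henceforth BS, studied this dependence for a "minimal" continuous-time vector autoregressive (CTVAR) process, in which one Ornstein–Uhlenbeck process drives another at a fixed delay. The result they single out as key (their Section 4.2) is an exact expression for the causalities of the subsampled process when the driving noises are independent. Their analysis of detectability is built on that expression.

### 1.1 Contributions of this study

We give a short, self-contained proof of this result. The noise driving the source reaches the target through a difference of two exponentials. On each sampling interval, the source samples reveal exactly the component of the noise along one of those exponentials. Projecting it out leaves a single geometric tail, which a first-order filter removes.

The proof needs only the Itô isometry and elementary properties of linear filters.

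### 1.2 Organisation

Section 2 recalls the definitions and solves a scalar prediction problem. Section 3 states and proves the theorem, and Section 4 relates it to earlier work. Appendix A matches our formulae to those printed in BS, and Appendix B treats fast and slow sampling. The proof of the theorem uses neither appendix.

### 1.3 Notation and conventions

All discrete-time processes are real, zero-mean, jointly stationary and Gaussian. The symbol $z$ denotes both the lag operator, $zV_k=V_{k-1}$, and the point $e^{-i\omega}$ of the unit circle. The *spectrum* of a scalar process is $S_V(z)=\sum_k\operatorname{cov}(V_k,V_0)z^k$. We do not scale spectra or variances by the sampling interval. ARMA orders are upper bounds.

## 2 Discrete-time processes and Granger causality

The *history* of a process at time $k$ is the closed linear span of its values up to and including that time. Its *innovation* is the error in projecting its value at time $k$ onto its history at time $k-1$. A rational transfer function from innovations to process is *stable and minimum-phase* if it has no poles, and its determinant no zeros, in $|z|\le1$.

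### 2.1 Granger causality

For a bivariate process $(X,Y)$, let $\sigma_{xx},\sigma_{xy},\sigma_{yy}$ be the covariances of the joint innovation (the *full regression*), and let $\Psi$ be the transfer function. Let $\sigma'_{xx},\sigma'_{yy}$ be the innovation variances of $X$ and $Y$ taken separately (the *reduced regressions*). Geweke's directional, instantaneous and spectral measures are

$$
F_{Y\to X}=\log\frac{\sigma'_{xx}}{\sigma_{xx}},\qquad
F_{X\cdot Y}=\log\frac{\sigma_{xx}\sigma_{yy}}{\sigma_{xx}\sigma_{yy}-\sigma_{xy}^2},
$$

$$
f_{Y\to X}(z)=-\log\left[1-\Big(\sigma_{yy}-\frac{\sigma_{xy}^2}{\sigma_{xx}}\Big)\frac{|\Psi_{xy}(z)|^2}{S_X(z)}\right].
$$

Exchanging $X$ and $Y$ gives the measures in the other direction.

### 2.2 Prediction from two frequencies

**Lemma.** Let $V$ be a scalar process, and let $A$ be a real polynomial with $A(0)=1$ and no zeros in $|z|\le1$. Suppose that $|A|^2S_V$ is strictly positive and affine in $\cos\omega$. Put

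$$
m_\pm=A(\pm1)\sqrt{S_V(\pm1)},\qquad
\sigma=\Big(\frac{m_++m_-}{2}\Big)^2,\qquad
h=\frac{m_--m_+}{m_-+m_+}. \tag{1}
$$

Then $|h|<1$ and $A(z)V_k=(1-hz)\varepsilon_k$, where $\varepsilon$ is white noise of variance $\sigma$ with the same histories as $V$. In particular, $\varepsilon$ is the innovation of $V$.

*Proof.* Both $m_\pm$ are positive, so $|h|<1$. The functions $|A|^2S_V$ and $\sigma|1-hz|^2$ are affine in $\cos\omega$ and equal $m_\pm^2$ at $z=\pm1$, so they coincide. Hence $\varepsilon=(1-hz)^{-1}A(z)V$ has constant spectrum $\sigma$. This filter and its inverse are causal and stable, with constant term 1. ∎

## 3 Subsampling analysis for the minimal CTVAR

The minimal CTVAR is the stationary solution of

$$
\begin{aligned}
dX(t)&=-aX(t)\,dt+cY(t-\tau)\,dt+dW_x(t),\\
dY(t)&=-bY(t)\,dt+dW_y(t),
\end{aligned} \tag{2}
$$

where $a,b>0$, $a\ne b$, $c\in\mathbb R$, $\tau\ge0$, and $W_x,W_y$ are independent standard Wiener processes. Fix $\Delta>0$ and write $X_k=X(k\Delta)$, $Y_k=Y(k\Delta)$.

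### 3.1 The exact solution

We keep the constants of BS. Write $\tau=(q-\kappa)\Delta$ with $q=\max(1,\lceil\tau/\Delta\rceil)$, so that $0\le\kappa\le1$, and set

$$
\alpha=e^{-a\Delta},\qquad \beta=e^{-b\Delta},\qquad \theta=\frac c{b-a},\qquad \eta=\frac c{a+b},
$$

$$
w=\frac{1-\beta^2}{2b},\qquad u_1=(1+\theta\eta)\frac{1-\alpha^2}{2a},\qquad u_2=-\theta\eta w,
$$

$$
v_1=\frac{\theta\alpha^\kappa}{a+b},\qquad v_2=-\frac{\theta\beta^\kappa}{2b},\qquad v_3=-\frac{\eta\beta^{-\kappa}}{2b}.
$$

The solution is expressed through three functions:

$$
\begin{aligned}
S(z)&=\frac{u_1}{|1-\alpha z|^2}+\frac{u_2}{|1-\beta z|^2},\\
K(z)&=v_1\frac{z-\beta}{1-\alpha z}+v_2\frac{z-\beta}{1-\beta z}-\beta v_3,\\
T(z)&=S(z)-|K(z)|^2/w .
\end{aligned} \tag{3}
$$

**Theorem.** For all parameters as above:

1. The process $(X_k,Y_k)$ is VARMA$(2,q+1)$, $X_k$ is ARMA$(2,1)$ and $Y_k$ is AR$(1)$. All three are stable and minimum-phase.

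2. The reduced regressions have $\sigma'_{yy}=w$ and
$$
\sigma'_{xx}=\tfrac14\Big[(1-\alpha)(1-\beta)\sqrt{S(1)}+(1+\alpha)(1+\beta)\sqrt{S(-1)}\Big]^2. \tag{4}
$$

3. The full regression has
$$
\sigma_{yy}=w,\qquad
\sigma_{xy}=\begin{cases}K(0)&q=1\\0&q>1,\end{cases}\qquad
\sigma_{xx}=s+\frac{\sigma_{xy}^2}{w}, \tag{5}
$$
where
$$
s=\tfrac14\Big[(1-\alpha)\sqrt{T(1)}+(1+\alpha)\sqrt{T(-1)}\Big]^2. \tag{6}
$$

4. The time-domain causalities of the subsampled process are
$$
F_{X\to Y}=0,\qquad F_{Y\to X}=\log\frac{\sigma'_{xx}}{\sigma_{xx}},\qquad F_{X\cdot Y}=\log\frac{\sigma_{xx}}{s}. \tag{7}
$$
In the frequency domain, $f_{X\to Y}\equiv0$ and
$$
f_{Y\to X}(z)=-\log\left[1-\frac{s}{w\sigma_{xx}S(z)}\left|z^{q-1}K(z)-\sigma_{xy}\frac{1-hz}{1-\alpha z}\right|^2\right], \tag{8}
$$
where $h$ is given by (1) with $m_\pm=(1\mp\alpha)\sqrt{T(\pm1)}$.

The next two subsections give the proof.

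### 3.2 The reduced regressions

Variation of constants in (2) gives

$$
Y(t)=\int_{-\infty}^te^{-b(t-u)}\,dW_y(u),\qquad
X(t)=N(t)+\int_{-\infty}^{t} g(t-\tau-u)\,dW_y(u). \tag{9}
$$

Here $N(t)=\int_{-\infty}^te^{-a(t-u)}\,dW_x(u)$ is independent of $W_y$, and

$$
g(u)=\theta\,(e^{-au}-e^{-bu})\quad(u\ge0),\qquad g(u)=0\quad(u<0).
$$

By (9), $e_k=Y_k-\beta Y_{k-1}$ is white noise of variance $w$. It has the same histories as $Y$, so $Y$ is AR(1) and $\sigma'_{yy}=w$.

Since $\int_0^\infty g(u)e^{-au}\,du=\eta/(2a)$ and $\int_0^\infty g(u)e^{-bu}\,du=\eta/(2b)$, the Itô isometry gives

$$
\operatorname{cov}\big(X(t),X(0)\big)=\frac{1+\theta\eta}{2a}e^{-a|t|}-\frac{\theta\eta}{2b}e^{-b|t|}. \tag{10}
$$

Summing geometric series shows that $X_k$ has spectrum $S$. This is positive, because it dominates the spectrum of the AR(1) process $N_k=N(k\Delta)$. With

$$
A(z)=(1-\alpha z)(1-\beta z),
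$$

the product $|A|^2S=u_1|1-\beta z|^2+u_2|1-\alpha z|^2$ is affine in $\cos\omega$. The Lemma gives (4) and a stable, minimum-phase ARMA(2,1) representation of $X_k$.

### 3.3 The full regression

**Step 1: split the noise into sampling intervals.** For $f\in L^2[0,\Delta]$, put

$$
I_k(f)=\int_{(k-1)\Delta}^{k\Delta}f(k\Delta-u)\,dW_y(u),
\qquad\text{so that}\qquad
\operatorname{cov}\big(I_k(f_1),I_\ell(f_2)\big)=\delta_{k\ell}\langle f_1,f_2\rangle .
$$

Let $\chi(u)=e^{-bu}$, so that $\|\chi\|^2=w$. Then (9) reads

$$
e_k=I_k(\chi),\qquad X_k=N_k+\sum_{j\ge0}I_{k-q+1-j}(g_j),\qquad g_j(u)=g\big(u+(j-1+\kappa)\Delta\big).
$$

For $j\ge1$ the argument of $g$ is nonnegative, and therefore

$$
g_j(u)=\theta\alpha^{j-1+\kappa}e^{-au}-\theta\beta^{j-1+\kappa}\chi(u). \tag{11}
$$

**Step 2: project.** Write $g_j=(K_j/w)\chi+r_j$, where $K_j=\langle g_j,\chi\rangle$ and $r_j\perp\chi$. The second term of (11) contributes nothing to $r_j$, so

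$$
r_{j+1}=\alpha r_j\qquad(j\ge1). \tag{12}
$$

The coefficients are integrals of exponentials:

$$
\begin{aligned}
K_0&=\beta^{1-\kappa}\int_0^{\kappa\Delta}g(u)e^{-bu}\,du
=\beta^{1-\kappa}\Big[\frac\eta{2b}-\frac{\theta(\alpha\beta)^\kappa}{a+b}+\frac{\theta\beta^{2\kappa}}{2b}\Big]=-\beta(v_1+v_2+v_3),\\
K_j&=v_1(1-\alpha\beta)\alpha^{j-1}+v_2(1-\beta^2)\beta^{j-1}\qquad(j\ge1).
\end{aligned}
$$

These are the Taylor coefficients of $K(z)$, since $\frac{z-\beta}{1-xz}=-\beta+\frac{(1-x\beta)z}{1-xz}$. Consequently

$$
X_k=w^{-1}z^{q-1}K(z)\,e_k+V_k,\qquad
V_k=N_k+\sum_{j\ge0}I_{k-q+1-j}(r_j). \tag{13}
$$

Because $r_j\perp\chi$, the process $V$ is uncorrelated with $e$ at every lag. Its spectrum is therefore $S-|K|^2/w=T$. This too is positive, since it dominates the spectrum of $N_k$.

**Step 3: whiten the remainder.** By (12),

$$
(1-\alpha z)V_k=(N_k-\alpha N_{k-1})+I_{k-q+1}(r_0)+I_{k-q}(r_1-\alpha r_0). \tag{14}
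$$

The first term on the right is white noise independent of $W_y$, and the other two involve adjacent sampling intervals. The autocovariance of (14) thus vanishes beyond lag one, so $|1-\alpha z|^2T$ is affine in $\cos\omega$. The Lemma gives

$$
V_k=\frac{1-hz}{1-\alpha z}\,\varepsilon_k,\qquad |h|<1, \tag{15}
$$

where $\varepsilon$ is white, has the variance $s$ of (6), and has the same histories as $V$. In particular, $\varepsilon$ is uncorrelated with $e$ at every lag.

**Step 4: read off the innovations.** The filter acting on $e$ in (13) is causal, as $q\ge1$. Hence the pairs $(X,Y)$, $(V,e)$ and $(\varepsilon,e)$ have the same histories. The last pair is white, so the joint innovation of $(X_k,Y_k)$ consists of its lag-zero terms:

$$
\big(\varepsilon_k+w^{-1}K(0)\,\mathbf 1_{\{q=1\}}\,e_k,\ \ e_k\big).
$$

Its covariances are (5). By (13) and (15), the transfer function from this innovation to $(X_k,Y_k)$ is

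$$
\Psi(z)=\begin{bmatrix}
\dfrac{1-hz}{1-\alpha z}&\ \dfrac1w\Big(z^{q-1}K(z)-\sigma_{xy}\dfrac{1-hz}{1-\alpha z}\Big)\\[2ex]
0&\dfrac1{1-\beta z}
\end{bmatrix}.
$$

The product $AK$ is a polynomial of degree at most 2. Multiplying the two rows of $\Psi$ by $A(z)$ and $1-\beta z$ respectively therefore leaves polynomials of degree at most $q+1$, which is the VARMA$(2,q+1)$ form. In $|z|\le1$, $\Psi$ has no poles and $\det\Psi=(1-hz)/A(z)$ has no zeros. Substitution into the definitions of Section 2.1 gives (7) and (8). ∎

### 3.4 Dependence on the sampling interval

The behaviour of GC at the two extremes of $\Delta$ governs the loss of detectability there. Appendix B proves the following.

**Corollary.** Let $c\ne0$, $\mu=\min(a,b)$ and $\nu=\sqrt{b^2+c^2}$. There is a constant $C>0$ such that

$$
F_{Y\to X}=(\nu-b)\Delta+O(\Delta^2)\quad(\Delta\to0),\qquad
F_{Y\to X}\sim Ce^{-2\mu\Delta}\quad(\Delta\to\infty).
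$$

The continuous-time GC at prediction horizon $\Delta$ is also asymptotic to a positive multiple of $e^{-2\mu\Delta}$.

This confirms the statement in BS that the two decay exponents agree. They quote the exponent as $\min(a,b)$; the exact rate is twice that.

## 4 Discussion

### 4.1 Relationship to previous work

The model and its solution are due to BS, and Section 3.2 is essentially their treatment of the reduced regressions. The simplification concerns the full regression. There BS calculate a piecewise cross-covariance, transform it into a cross-spectrum, and posit a matrix factorisation, justified by a uniqueness theorem. Matching coefficients produces three nonlinear equations and then a quartic, from which a root must be selected (their Appendices I and J). They check the minimum-phase condition for the parameter values examined.

In Section 3.3, the identity (12) reduces the problem to the two equations $\sqrt s\,(1\mp h)=m_\pm$. Appendix A explains why the quartic was avoidable: the quadratic moving-average polynomial that BS solve for always contains the known factor $1-\beta z$.

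The general techniques are classical:

- Regression of a sampled output on the entire sampled input goes back to Sims (1971).
- The link between a one-sided regression and non-causality is due to Sims (1972). See also Geweke (1982) and, for canonical spectral factors and subsampling, Anderson et al. (2019).
- Splitting stochastic integrals at the sampling instants is standard in exact discretisation (e.g. Chambers and Thornton, 2012), as is separating a delay into whole and fractional parts (Åström and Wittenmark, 1997).
- The Lemma is the usual MA(1) factorisation, written using the familiar device of evaluation at $z=\pm1$.

State-space methods (Barnett and Seth, 2015; Solo, 2016) compute GC through matrix Riccati equations. Barnett et al. (2025) apply such equations to GC rates of Ornstein–Uhlenbeck processes without delay. Rosinberg et al. (2018) revisit model (2) and correct the continuous-time factorisation of BS for correlated noises, but leave subsampling aside. We know of no earlier derivation of the subsampled solution other than that of BS.

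### 4.2 General remarks and limitations

The projection also works when the noises have correlation $\rho\in(-1,1)$. Write $W_x=\rho W_y+\sqrt{1-\rho^2}\,W_\perp$, with $W_\perp$ independent of $W_y$. After projection, the first term of (14) is replaced by $\rho I_k(r)$ plus nondegenerate white noise independent of $W_y$, where $r$ is the component of $e^{-au}$ orthogonal to $\chi$. The filter on $e$ in (13) remains causal.

The spectrum of (14) is then a strictly positive cosine polynomial of degree at most $q$. By the Fejér–Riesz theorem, any such polynomial equals $|M(z)|^2$ for a real polynomial $M$ of degree at most $q$ with no zeros in $|z|\le1$. The argument of Step 4 shows that the joint process is still minimum-phase and that $F_{X\to Y}=0$. BS observed the latter numerically. We do not obtain a closed form for $F_{Y\to X}$ in this case.

The detectability "black spots" and "sweet spots" of BS come from evaluating their solution together with an asymptotic sampling distribution and an empirically chosen model order. We have not repeated those numerical experiments.

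### 4.3 Summary

For the subsampled minimal CTVAR, both regressions for the target reduce to first-order moving averages. The causalities follow from the target's power at zero frequency and at the Nyquist frequency, before and after the sampled source is projected out, together with one lag-zero coefficient.

## Appendix A. Agreement with the formulae of Barnett and Seth

BS use the polynomial $L=-AK$ and the constant $P=v_1+v_2+v_3$. Thus $K(0)=-\beta P$, which is their value of $\sigma_{xy}$ for $q=1$. Their remaining constants are the coefficients in

$$
|A|^2S=2(\varphi-\psi\cos\omega),\qquad
w|A|^2S-|L|^2=2(\mathfrak a-\mathfrak b\cos\omega+\mathfrak c\cos2\omega).
$$

Their answers are $\sigma'_{xx}=\varphi+\sqrt{\varphi^2-\psi^2}$ and $\sigma_{xx}=(D+\sigma_{xy}^2)/w$, where

$$
D=\mathfrak d+\sqrt{\mathfrak d^2-\mathfrak c^2},\qquad
\mathfrak d=\tfrac12\Big(\mathfrak a-\mathfrak c+\sqrt{(\mathfrak a+\mathfrak c)^2-\mathfrak b^2}\Big).
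$$

The first answer is (4), since there $m_\pm^2=2(\varphi\mp\psi)$. For the second we must check that $D=ws$. By (15),

$$
w|A|^2S-|L|^2=w|A|^2T=ws\,|(1-\beta z)(1-hz)|^2 .
$$

Comparing coefficients, and evaluating at $z=\pm1$, gives

$$
\mathfrak c=ws\beta h,\qquad
2(\mathfrak a-\mathfrak c)=ws(1+\beta^2)(1+h^2),\qquad
2(\mathfrak a+\mathfrak c\mp\mathfrak b)=ws(1\mp\beta)^2(1\mp h)^2 .
$$

Hence $\mathfrak d=\tfrac12ws(1+\beta^2h^2)$ and $D=ws$.

Their polynomial $B_{xx}(z)=1-\mathfrak bz/(D+\mathfrak c)+\mathfrak cz^2/D$ is therefore $(1-\beta z)(1-hz)$. Its zeros lie outside the closed unit disc, which is the minimum-phase condition they conjectured.

Finally, multiplying numerator and denominator in (8) by $|A|^2$ gives their spectral formula,

$$
f_{Y\to X}=-\log\left[1-(1-\tilde\rho^2)\frac{|\sigma_{xy}B_{xx}+z^{q-1}L|^2}{D|B_{xx}|^2+|L|^2}\right].
$$

Here $\tilde\rho$, printed there as $\rho$, is the correlation of the subsampled innovations, so that $1-\tilde\rho^2=s/\sigma_{xx}$.

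## Appendix B. Limits of fast and slow sampling

**Fast sampling.** Let $J=(1-\alpha^2)/(2a)$, the variance of $N_k-\alpha N_{k-1}$. Since $|g(u)|\le|cu|$, both $\|g_0\|^2$ and $\|g_1\|^2$ are $O(\Delta^3)$. The spectrum of (14) is therefore $J+O(\Delta^3)$. Also $\sigma_{xy}^2/w\le\|g_0\|^2$. It follows that $\sigma_{xx}=J\,[1+O(\Delta^2)]$.

In the reduced regression,

$$
m_\pm^2=J(1\mp\beta)^2+\theta\eta\big[J(1\mp\beta)^2-w(1\mp\alpha)^2\big].
$$

The bracket is $(b^2-a^2)\Delta^3+O(\Delta^4)$ for $m_+$, and $O(\Delta^3)$ for $m_-$. Since $\theta\eta(b^2-a^2)=c^2$, we get

$$
m_+=\sqrt J\,[\nu\Delta+O(\Delta^2)],\qquad m_-=\sqrt J\,[2-b\Delta+O(\Delta^2)].
$$

Thus $\sigma'_{xx}=J\,[1+(\nu-b)\Delta+O(\Delta^2)]$, which gives the first claim.

**Slow sampling.** Let $\Gamma(t)$ be the autocovariance matrix of (2), and put $\delta=e^{-\mu\Delta}$. By (9), $\Gamma(0)$ is positive definite and $\Gamma(t)=O(e^{-\mu|t|})$. For large $\Delta$, the covariance operator of the samples is therefore at least $\gamma I$, with $\gamma>0$ independent of $\Delta$.

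Regress $X_1$ on $(X_0,Y_0)$, or on $X_0$ alone. The coefficients are $O(\delta)$. The residual is orthogonal to the regressors, and has covariance $O(\delta^{j+1})$ with the samples at time $-j$, uniformly in $j\ge1$. Including those earlier samples thus lowers its variance by at most $\gamma^{-1}\sum_{j\ge1}O(\delta^{2j+2})=O(\delta^4)$. Hence $\sigma_{xx}\to\Gamma_{xx}(0)$ and

$$
\sigma'_{xx}-\sigma_{xx}=\frac{[\Gamma_{xy}(\Delta)-\lambda\Gamma_{xx}(\Delta)]^2}{\operatorname{var}(Y_0\mid X_0)}+O(\delta^4),\qquad
\lambda=\frac{\Gamma_{xy}(0)}{\Gamma_{xx}(0)}=\frac{a\eta e^{-b\tau}}{b+c\eta}.
$$

Here $\Gamma_{xx}$ is (10), and $\Gamma_{xy}(t)=\int_0^\infty g(t-\tau+u)e^{-bu}\,du$. For $\Delta\ge\tau$, the expression in square brackets equals

$$
\frac{\theta}{a+b}\Big(e^{a\tau}-e^{-b\tau}\frac{b-a+c\eta}{2(b+c\eta)}\Big)\alpha-\frac{\theta}{2b}\big(e^{b\tau}-\lambda\eta\big)\beta .
$$

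Since $c\eta=(a+b)\eta^2$, the first parenthesis exceeds $\tfrac12$ and $\lambda\eta<1$. Both coefficients are nonzero, so $F_{Y\to X}\sim C\delta^2$ with $C>0$.

**Continuous time.** GC at horizon $\Delta$ is $\log(\mathcal E'/\mathcal E)$. Here $\mathcal E$ and $\mathcal E'$ are the mean-square errors in predicting $X(\Delta)$ from the continuous histories, up to time 0, of $(X,Y)$ and of $X$ respectively.

The joint history is that of the Wiener increments. For $X$ alone we use the same factor as BS: the spectrum $(\nu^2+\omega^2)/[(a^2+\omega^2)(b^2+\omega^2)]$ has minimum-phase factor $(\nu+i\omega)/[(a+i\omega)(b+i\omega)]$, with kernel

$$
B(u)=\frac{(\nu-a)e^{-au}-(\nu-b)e^{-bu}}{b-a}.
$$

Each error is $\Gamma_{xx}(0)$ minus the variance of the corresponding predictor. So $\mathcal E\to\Gamma_{xx}(0)$ and

$$
\mathcal E'-\mathcal E=\int_\Delta^\infty\big[e^{-2au}+g(u-\tau)^2-B(u)^2\big]\,du
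\sim\frac{c^2(e^{2\mu\tau}-1)+2\mu(\nu-b)}{2\mu(b-a)^2}\,e^{-2\mu\Delta}.
$$

The constant is positive, which completes the proof of the Corollary. ∎

## References

Anderson, B.D.O., Deistler, M., Dufour, J.-M., 2019. On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. *J. Time Ser. Anal.* 40, 102–123.

Åström, K.J., Wittenmark, B., 1997. *Computer-Controlled Systems: Theory and Design*, 3rd ed. Prentice Hall.

Barnett, L., Seth, A.K., 2015. Granger causality for state-space models. *Phys. Rev. E* 91, 040101(R).

Barnett, L., Seth, A.K., 2017. Detectability of Granger causality for subsampled continuous-time neurophysiological processes. *J. Neurosci. Methods* 275, 93–121. arXiv:1606.08644.

Barnett, L., Wahl, B., Spychala, N., Seth, A.K., 2025. Granger causality maps for Langevin systems. arXiv:2512.16632.

Chambers, M.J., Thornton, M.A., 2012. Discrete time representation of continuous time ARMA processes. *Econometric Theory* 28, 219–238.

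Geweke, J., 1982. Measurement of linear dependence and feedback between multiple time series. *J. Am. Stat. Assoc.* 77, 304–313.

Granger, C.W.J., 1969. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Rosinberg, M.L., Tarjus, G., Munakata, T., 2018. Influence of time delay on information exchanges between coupled linear stochastic systems. arXiv:1806.09273.

Sims, C.A., 1971. Discrete approximations to continuous time distributed lags in econometrics. *Econometrica* 39, 545–563.

Sims, C.A., 1972. Money, income, and causality. *Am. Econ. Rev.* 62, 540–552.

Solo, V., 2016. State-space analysis of Granger-Geweke causality measures with application to fMRI. *Neural Comput.* 28, 914–949.
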